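# REGULAR SETS AND THE TOPOLOGY OF CONTACT DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez-Legaz and Penot proved that, in a smooth and strictly convex space, the closure of the complement of a closed one-sided union of closed ε-balls is ε-weakly convex. We obtain this conclusion for solid sets in any strictly convex normed space under a topological hypothesis: the inscribed ε-balls touching the boundary admit, locally, an upper semicontinuous selection with compact acyclic values. In fully 2-convex Banach spaces the set is then a union of ε-balls, and the closure of its complement is ε-proximally smooth without any assumption of weak closedness. In strictly convex spaces of finite dimension we give a topological condition which is necessary and sufficient for ε-proximal smoothness. We also show that a known planar characterization by convexity of the contact directions fails in every higher dimension.

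## 1. Introduction

There are several ways of saying that a ball of radius $\varepsilon$ fits everywhere inside a closed set $E$. One may ask that each boundary point be touched by such a ball, that $E$ be the union of such balls, or that $F:=\operatorname{cl}(X\setminus E)$ be $\varepsilon$-proximally smooth. In a Euclidean space the last property means that $F$ has reach at least $\varepsilon$ ([5], [7]). These three requirements differ even in the plane.

In their study of regularization by erasement, Martínez-Legaz and Penot related the last two [12, Thm. 2.26]; the terminology is recalled in section 2. They proved that a solid set $E$ is exactly $\varepsilon$-regular when $F$ is $\varepsilon$-proximally smooth and philonormal. Conversely, they proved that $F$ is $\varepsilon$-weakly convex when $E$ is exactly $\varepsilon$-regular and one-sided and $X$ is smooth and strictly convex. To get proximal smoothness they also assumed that $X$ is reflexive and $F$ is weakly closed. These restrictions are substantial. One-sidedness excludes the exterior of a cube, and in infinite dimensions weak closedness excludes every nonempty bounded solid set $E$.

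Our aim is to show that these properties are governed by the topology of the *contact sets*. The contact set at a boundary point $x$ consists of the directions from $x$ to the centers of the inscribed $\varepsilon$-balls touching $x$. Suppose that $E$ is solid and that the contact sets locally admit an upper semicontinuous selection with compact acyclic values. Our main result, Theorem 3.5, states that $F$ is then $\varepsilon$-weakly convex whenever $X$ is strictly convex. If $X$ is a fully 2-convex Banach space, for instance a uniformly convex one, then $F$ is $\varepsilon$-proximally smooth and $E$ is exactly $\varepsilon$-regular. Thus regularity becomes a conclusion, and the radius is preserved. The theorem also admits one-sided points with nonempty contact sets, so it contains the converse statement quoted above, without smoothness of the norm.

The closest earlier result we know of is due to Longinetti, Manselli and Venturi [11, Thms. 5.8, 5.9]. They showed that a closed planar set has reach at least $\varepsilon$ if and only if its complement is a union of open $\varepsilon$-discs and its contact sets are spherically convex. Acyclicity has a long history in neighboring questions, notably in Kosiński's work on families of acyclic sets [9] and in Vlasov's theorem that a boundedly compact set with acyclic sets of nearest points is a sun [20]. Vlasov's hypothesis bears on every point of the space, whereas ours involves balls of one radius only. Our topological tool is a multivalued form of Borsuk's sweeping argument, which is classical (see [8], [9]).

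Section 2 contains the definitions and an approximate covering result. Section 3 is devoted to the main theorem and to a companion result valid for every norm in finite dimensions. In section 4 we characterize the $\varepsilon$-proximally smooth subsets of a strictly convex space of finite dimension $n\ge 2$: each contact set must carry exactly the local cohomology of the complement. The last section examines the hypotheses. In particular it shows, by means of a helix, that the characterization of [11] fails in every dimension $n\ge3$.

The argument can be pictured as follows. Push each point of the boundary into $E$ along all its contact directions at once. If these directions form acyclic sets, the moving boundary cannot tear, so it passes through every point it leaves behind.

## 2. Contact directions

Throughout, $X$ is a real normed space with closed unit ball $B_X$ and unit sphere $S_X$, $U(x,r)$ is the open ball with center $x$ and radius $r$, and $\varepsilon>0$. The letters $E,F$ denote nonempty closed proper subsets of $X$. For $x\in F$ and $\rho>0$ we set
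$$C_\rho(F,x):=\{e\in S_X:\ d(x+\rho e,F)=\rho\}.$$
We call $C_\varepsilon(F,x)$ the *contact set* of $F$ at $x$; it is $\varepsilon^{-1}N_\varepsilon(F,x)$ in the notation of [12]. A *unit normal* to $F$ at $x$ is an element of $C_\rho(F,x)$ for some $\rho>0$.

LEMMA 2.1. *Let $v\in C_\rho(F,x)$.*

(a) *One has $d(x+tv,F)=t$ for $0\le t\le\rho$.*

(b) *If $X$ is strictly convex and $0<t<\rho$, then $x$ is the only point of $F$ nearest to $x+tv$.*

PROOF. Assertion (a) holds because $d(\cdot,F)$ is 1-Lipschitz. If $y\in F$ is nearest to $x+tv$, then
$$\rho\le\|(\rho-t)v+(x+tv-y)\|\le(\rho-t)+t .$$
Strict convexity gives $x+tv-y=tv$, that is, $y=x$. ∎

The following notions are those of [12].

DEFINITION 2.2. The set $F$ is *$\varepsilon$-weakly convex* if each unit normal at each $x\in F$ belongs to $C_\varepsilon(F,x)$. It is *philonormal* if it has a unit normal at each boundary point. It is *$\varepsilon$-proximal* if each $u$ with $d(u,F)<\varepsilon$ has a nearest point in $F$. It is *$\varepsilon$-proximally smooth* if it is $\varepsilon$-weakly convex and $\varepsilon$-proximal.

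The set $E$ is *solid* if $E=\operatorname{cl}(\operatorname{int}E)$, and *exactly $\varepsilon$-regular* if it is a union of closed balls of radius $\varepsilon$. It is *one-sided* at $x\in\operatorname{bd}E$ if its Bouligand tangent cone $T(E,x)$ lies in $\{f\ge0\}$ for some nonzero $f\in X^*$.

Suppose that $E$ is solid and $F=\operatorname{cl}(X\setminus E)=X\setminus\operatorname{int}E$. Then $\operatorname{int}F=X\setminus E$, so $F$ is solid and $\operatorname{bd}F=\operatorname{bd}E$. For a boundary point $x$ and $e\in S_X$ one has
$$e\in C_\varepsilon(F,x)\iff x+\varepsilon e+\varepsilon B_X\subset E .$$
An exactly $\varepsilon$-regular set is solid and has nonempty contact sets at all its boundary points.

We denote by $H^*$ Čech cohomology with coefficients in $\mathbf Z_2$. A compact metric space is *acyclic* if it is nonempty and has the cohomology of a point. Contractible compact sets are acyclic. A multimapping $A$ with values in $X$ is *upper semicontinuous* if, for all $y$ and $\eta>0$, one has $A(y')\subset A(y)+\eta B_X$ for $y'$ near $y$. For compact values this is the usual notion, and the graph of $A$ over a compact set is then compact.

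DEFINITION 2.3. An *acyclic contact field* on a subset $M$ of $\operatorname{bd}F$ is an upper semicontinuous multimapping $A:M\rightrightarrows X$ such that each $A(y)$ is a compact acyclic subset of $C_\varepsilon(F,y)$.

Any continuous selection of $C_\varepsilon(F,\cdot)$ is such a field. In finite dimensions $C_\varepsilon(F,\cdot)$ has a closed graph and takes its values in a compact sphere. It is therefore an acyclic contact field as soon as its values are acyclic. This is the case when $F$ is a cube in a Euclidean space.

We use two classical results [19, Ch. 6]. The first is the Vietoris–Begle theorem: a continuous surjection between compact metric spaces with acyclic fibers induces an isomorphism in cohomology. The second is a consequence of Alexander duality. If $q\ne u$ are points of the sphere $S^m$ and $\omega$ generates the reduced group $\widetilde H^{m-1}(S^m\setminus\{q,u\})$, then $\omega$ has a nonzero restriction to every compact set separating $q$ from $u$.

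In the next statement, the map $P$ reduces the sweeping argument to finite dimensions at the cost of a small error.

PROPOSITION 2.4. *Let $L$ be a finite dimensional subspace of $X$ containing points $q\in\operatorname{int}F$ and $u\notin F$. Let $0\le\eta<1$ and $0<t\le\varepsilon$ satisfy $\|q-u\|<(1-\eta)t$. Let $A$ be an acyclic contact field on*
$$M:=\{y\in L\cap\operatorname{bd}F:\ \|y-u\|\le4t\},$$
*and let $P:A(M)\to L$ be continuous, with $\|P(e)-e\|\le\eta$ for all $e\in A(M)$. Then*
$$u=y+sP(e)\quad\text{for some }y\in M,\ e\in A(y),\ s\in(0,t].$$

PROOF. Let $m=\dim L$, identify $L\cup\{\infty\}$ with $S^m$, and put $Z:=(L\cap\operatorname{bd}F)\cup\{\infty\}$. The complement of $Z$ in $S^m$ is the disjoint union of the open sets $L\cap\operatorname{int}F$ and $L\setminus F$. Hence $Z$ separates $q$ from $u$.

Choose a continuous function $\chi:L\to[0,t]$ which equals $t$ when $\|y-u\|\le3t$ and vanishes when $\|y-u\|\ge4t$. Set
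$$\Gamma:=\{(y,\chi(y)e):y\in M,\ e\in A(y)\}\ \cup\ \{(y,0):y\in Z\setminus U(u,4t)\}.$$
Both pieces are compact. Each fiber of the projection $p:\Gamma\to Z$ is a point or a homeomorphic copy of some $A(y)$. By the two results recalled above, $p^*(\omega|_Z)\ne0$.

Since $A(M)\subset S_X$, the formula $P(se):=sP(e)$ for $s\ge 0$ extends $P$ continuously to the cone over $A(M)$. Define a homotopy $h_\lambda:\Gamma\to S^m$, $0\le\lambda\le1$, by
$$h_\lambda(y,w):=y+\lambda P(w),\qquad h_\lambda(\infty,0):=\infty .$$
By Lemma 2.1 (a),
$$d(y+sP(e),F)\ge(1-\eta)s\qquad(y\in M,\ e\in A(y),\ 0\le s\le t).\tag{1}$$
Thus every value of the homotopy lies in $Z$ or outside $F$, so it differs from $q$.

We claim that $h_1(\Gamma)$ misses the segment $[q,u]$. Each point $z$ of this segment satisfies $d(z,F)<(1-\eta)t$ and $\|z-u\|<t$. If $\|y-u\|\le3t$, then $d(h_1(y,w),F)\ge(1-\eta)t$ by (1). If $y\in L$ and $\|y-u\|>3t$, then $\|h_1(y,w)-u\|>t$, because $\|P(w)\|\le2t$. This proves the claim.

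Suppose that the homotopy also avoided $u$. Then $p^*(\omega|_Z)=h_0^*\omega=h_1^*\omega$. The last class is zero, since $h_1$ takes its values in the contractible set $S^m\setminus[q,u]$. This contradiction shows that $u$ is a value of the homotopy. As $u\notin Z$, it has the required form. ∎

## 3. Regularity of sets

In finite dimensions Proposition 2.4 applies without error and for any norm. We write $E\boxminus B:=\{x:x+B\subset E\}$.

THEOREM 3.1. *Let $E$ be a solid subset of a finite dimensional normed space and let $F=\operatorname{cl}(X\setminus E)$. Suppose that there is an acyclic contact field $A$ on $\operatorname{bd}F$, as is the case when all the contact sets at boundary points are acyclic. Then every $u\in E$ with $s:=d(u,F)<\varepsilon$ has the form $y+se$ with $y\in\operatorname{bd}F$ and $e\in A(y)$. Consequently*
$$E\boxminus tB_X=(E\boxminus\varepsilon B_X)+(\varepsilon-t)B_X\qquad(0\le t\le\varepsilon).$$
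*In particular, $E$ is exactly $\varepsilon$-regular.*

PROOF. If $s=0$, take $y=u$. If $s>0$, the solidity of $F$ provides $q\in\operatorname{int}F$ with $\|q-u\|<\varepsilon$. Apply Proposition 2.4 with $L=X$, $\eta=0$, $t=\varepsilon$ and $P$ the identity. We get $u=y+s'e$, and $s'=s$ by Lemma 2.1 (a).

In the displayed equality the inclusion $\supset$ is clear. Let $u\in E\boxminus tB_X$, so that $s=d(u,F)\ge t$. If $s\ge\varepsilon$, then $u\in E\boxminus\varepsilon B_X$. Otherwise $u=(y+\varepsilon e)-(\varepsilon-s)e$, where $y+\varepsilon e\in E\boxminus\varepsilon B_X$. ∎

REMARK. A solid set $F$ has no isolated point, so none of its contact sets is the whole sphere. In the plane it is therefore enough that the contact sets be nonempty and connected. In dimension three it is enough, by Alexander duality, that they be nonempty, connected, and have connected complements in $S_X$.

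We turn to spaces of arbitrary dimension. The next result is local and does not require completeness.

PROPOSITION 3.2. *Let $X$ be strictly convex and let $F$ be solid. Let $A$ be an acyclic contact field on a neighborhood of $x$ in $\operatorname{bd}F$. Then every unit normal to $F$ at $x$ belongs to $A(x)$.*

PROOF. We may assume $x=0$. Let $v\in C_\rho(F,0)$ and fix $\eta\in(0,1/2)$. Choose $e_1,\dots,e_k\in A(0)$ such that $O:=\bigcup_iU(e_i,\eta)$ contains $A(0)$. On $O$ consider the Schauder map
$$P(e):=\frac{\sum_i\varphi_i(e)e_i}{\sum_i\varphi_i(e)},\qquad\varphi_i(e):=\max(0,\eta-\|e-e_i\|).$$
It is continuous and satisfies $\|P(e)-e\|\le\eta$. By upper semicontinuity there is $t\in(0,\varepsilon]$ such that $A(y)$ is defined and contained in $O$ for all $y\in\operatorname{bd}F$ with $\|y\|\le5t$.

Choose $\delta>0$ with $2\delta<\min(\rho,(1-\eta)t)$, and then $q\in\operatorname{int}F$ with $\|q\|<\delta$. Proposition 2.4 applies to $u=\delta v$ and $L=\operatorname{span}\{q,v,e_1,\dots,e_k\}$. It gives $y\in\operatorname{bd}F$, $e\in A(y)\subset O$ and $s\in(0,t]$ such that
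$$\|\delta v-(y+se)\|\le\eta s .$$
The points $\delta v$ and $y+se$ are at distances $\delta$ and $s$ from $F$. Hence $|s-\delta|\le\eta s$, and so $s\le2\delta$. Taking $i$ with $\|e-e_i\|<\eta$, we obtain
$$\|\delta v-y-\delta e_i\|\le\eta s+|s-\delta|+\eta\delta\le5\eta\delta .$$
Since $y\in F$ and $d(\rho v,F)=\rho$, it follows that
$$\rho\le\|\rho v-y\|\le\|(\rho-\delta)v+\delta e_i\|+5\eta\delta\le\rho-2\delta+\delta\|v+e_i\|+5\eta\delta .$$
Therefore $\|v+e_i\|\ge2-5\eta$. As $\eta$ is arbitrary and $A(0)$ is compact, some $\bar e\in A(0)$ satisfies $\|v+\bar e\|=2$. Strict convexity gives $v=\bar e$. ∎

At one-sided points the argument of [12] can be shortened, and smoothness is not needed.

LEMMA 3.3. *Let $X$ be strictly convex and let $E$ be solid and one-sided at $x\in\operatorname{bd}E$. Then $F=\operatorname{cl}(X\setminus E)$ has at most one unit normal at $x$.*

PROOF. Let $T(E,x)\subset\{f\ge0\}$ with $\|f\|=1$, and let $v\in C_\rho(F,x)$. The convex set $x+\rho(v+B_X)$ contains $x$ and lies in $E$. Thus $v+B_X\subset T(E,x)$, which forces $f(v)=1$. By strict convexity, at most one unit vector has this property. ∎

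It remains to find nearest points. A Banach space is *fully 2-convex* [6] if every sequence $(e_n)$ in $S_X$ with $\|e_n+e_m\|\to2$ as $n,m\to\infty$ is convergent. Uniformly convex Banach spaces and finite dimensional strictly convex spaces are fully 2-convex. By a theorem of Odell and Schlumprecht [17], every separable reflexive space has an equivalent fully 2-convex norm.

In a fully 2-convex space, a sequence $(e_n)$ in $S_X$ converges whenever $f(e_n)\to1$ for some $f$ of norm one. Hence the space is strictly convex, reflexive by James' theorem, and has the Kadec–Klee property (weak and norm convergence of sequences agree on $S_X$).

We also use Lau's theorem ([10]; see also [3]): in a reflexive space with the Kadec–Klee property, the points having a nearest point in a given nonempty closed set are dense. Assertion (b) below is known for Hilbert spaces [18] and under assumptions of uniform convexity and smoothness ([1], [2]). Its proof follows the usual Cauchy sequence argument.

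PROPOSITION 3.4. *Let $F$ be an $\varepsilon$-weakly convex subset of a Banach space $X$.*

(a) *If $X$ is reflexive and has the Kadec–Klee property, then $X\setminus F$ is a union of open balls of radius $\varepsilon$.*

(b) *If $X$ is fully 2-convex, then $F$ is $\varepsilon$-proximal.*

PROOF. For both assertions it suffices to consider a point $u$ with $\alpha:=d(u,F)\in(0,\varepsilon)$. By Lau's theorem there are points $u_n\to u$ outside $F$ with nearest points $x_n\in F$. Write $u_n=x_n+\alpha_ne_n$ with $e_n\in S_X$ and $\alpha_n=d(u_n,F)\to\alpha$. Weak convexity gives $d(x_n+\varepsilon e_n,F)=\varepsilon$. Since $\|x_n+\varepsilon e_n-u\|\to\varepsilon-\alpha$, assertion (a) follows.

For (b), put $\mu=\min(\alpha,\varepsilon-\alpha)$. As $n,m\to\infty$,
$$\begin{aligned}\varepsilon\le\|x_n+\varepsilon e_n-x_m\|&=\|(\varepsilon-\alpha)e_n+\alpha e_m\|+o(1)\\&\le\varepsilon-2\mu+\mu\|e_n+e_m\|+o(1).\end{aligned}$$
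Thus $\|e_n+e_m\|\to2$, and $(e_n)$ has a limit $e$. The point $u-\alpha e=\lim x_n$ belongs to $F$ and is nearest to $u$. ∎

We can now state the main result.

THEOREM 3.5. *Let $E$ be a solid subset of a strictly convex normed space $X$ and let $F=\operatorname{cl}(X\setminus E)$. Suppose that each $x\in\operatorname{bd}E$ satisfies at least one of the following conditions:*

(i) *there is an acyclic contact field on a neighborhood of $x$ in $\operatorname{bd}E$;*

(ii) *$E$ is one-sided at $x$ and $C_\varepsilon(F,x)\neq\emptyset$.*

*Then the following assertions hold.*

(a) *$F$ is $\varepsilon$-weakly convex and philonormal.*

(b) *If $X$ is reflexive and has the Kadec–Klee property, then $E$ is exactly $\varepsilon$-regular.*

(c) *If $X$ is a fully 2-convex Banach space, or if $X$ is reflexive and $F$ is weakly closed, then $F$ is $\varepsilon$-proximally smooth.*

PROOF. Under either condition $C_\varepsilon(F,x)$ is nonempty. It contains every unit normal at $x$, by Proposition 3.2 in case (i) and by Lemma 3.3 in case (ii). This proves (a).

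Each boundary point of $E$ lies in a closed $\varepsilon$-ball contained in $E$. Under the assumptions of (b), Proposition 3.4 (a) shows that the same is true of each point of $\operatorname{int}E=X\setminus F$.

The first case of (c) is Proposition 3.4 (b). In the second case nearest points exist by weak compactness of balls. ∎

An exactly $\varepsilon$-regular one-sided set satisfies (ii) everywhere, so this theorem contains the converse part of [12, Thm. 2.26]. In finite dimensions such a set also satisfies (i), since its contact sets are singletons by Lemma 3.3.

## 4. A cohomological point of view

Acyclicity is not necessary for proximal smoothness. For instance, at the common point of two externally tangent Euclidean balls of radius $\varepsilon$ the contact set has two elements. To obtain an equivalence, one must compare the contact set with the complement of $F$.

In this section $X$ is strictly convex and has finite dimension $n\ge2$. The set $F$ need not be solid. For $x\in\operatorname{bd}F$ and $0<t<\min(r,\varepsilon)$, the map $e\mapsto x+te$ sends $C_\varepsilon(F,x)$ into $U(x,r)\setminus F$. Its homotopy class does not depend on $t$. We thus get a homomorphism
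$$\kappa_x:\ \varinjlim_{r\to0}H^*\big(U(x,r)\setminus F\big)\longrightarrow H^*\big(C_\varepsilon(F,x)\big).$$

THEOREM 4.1. *A nonempty closed proper subset $F$ of a strictly convex space of finite dimension $n\ge2$ is $\varepsilon$-proximally smooth if and only if $\kappa_x$ is bijective for every $x\in\operatorname{bd}F$.*

PROOF. Let
$$G:=\{(y,e):y\in\operatorname{bd}F,\ e\in C_\varepsilon(F,y)\},\qquad Y:=G\times(0,\varepsilon),$$
and define $\Phi(y,e,t):=y+te$. Then $\Phi$ maps $Y$ into $T:=\{u:0<d(u,F)<\varepsilon\}$. For a closed set $K\subset F$ it induces a homomorphism
$$\Phi_K^*:\ \varinjlim_{V\supset K}H^*(V\setminus F)\longrightarrow\varinjlim_{V\supset K}H^*(\Phi^{-1}(V)),$$
where $V$ runs over the open neighborhoods of $K$ in $X$.

Let us identify this map when $K=\{x\}$. If $x\in\operatorname{int}F$, both groups vanish. If $x\in\operatorname{bd}F$, let $G_r:=\{(y,e)\in G:\|y-x\|\le r\}$. Since $t=d(y+te,F)\le\|y+te-x\|$ on $Y$, for $r<\varepsilon$ one has
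$$\Phi^{-1}(U(x,r/2))\subset G_r\times(0,r)\subset\Phi^{-1}(U(x,2r)).$$
The compact sets $G_r$ decrease to $\{x\}\times C_\varepsilon(F,x)$. By the continuity of Čech cohomology, $\Phi^*_{\{x\}}$ is identified with $\kappa_x$.

Suppose that $F$ is $\varepsilon$-proximally smooth. Then $\Phi$ maps $Y$ onto $T$, and by Lemma 2.1 (b) each point of $T$ has a unique nearest point. By compactness this nearest point varies continuously, so $\Phi:Y\to T$ is a homeomorphism. As $U(x,r)\setminus F\subset T$ for $x\in F$ and $r<\varepsilon$, every $\kappa_x$ is bijective.

Conversely, suppose that every $\kappa_x$ is bijective. We first show that $\Phi_K^*$ is bijective for each closed $K\subset F$. Let $j:X\setminus F\to X$ be the inclusion. The map $\Phi$ induces a morphism between the Leray spectral sequences of $j$ and $j\circ\Phi$ over each open set $V$ [4, IV.6]. Pass to the direct limit over $V\supset K$. Direct limits are exact, and closed subsets of metric spaces are taut for sheaf cohomology [4, II.10]. The morphism on the second pages therefore becomes
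$$H^p\big(K;R^qj_*\mathbf Z_2\big)\longrightarrow H^p\big(K;R^q(j\circ\Phi)_*\mathbf Z_2\big).$$
The underlying morphism of sheaves is an isomorphism on $K$, because its stalks are the maps $\Phi^*_{\{x\}}$. Hence the map $\Phi_K^*$ between the abutments is bijective.

Next we show that $\Phi(Y)=T$. Assume that $u\in T\setminus\Phi(Y)$. Let $x\in F$ be nearest to $u$ and put $S:=[x,u]$. If an interior point of this segment were equal to $\Phi(y,e,t)$, Lemma 2.1 would give $y=x$ and $e=(u-x)/\|u-x\|$, whence $u\in\Phi(Y)$. Thus
$$S\cap\Phi(Y)=\emptyset.\tag{2}$$
Let $D\supset S$ be an open ball for an auxiliary Euclidean norm, and let $K:=F\setminus D$. Since $\Phi_F^*$ and $\Phi_K^*$ are bijective, the five lemma shows that
$$\varinjlim H^*(V\setminus F,\,V'\setminus F)\longrightarrow\varinjlim H^*(\Phi^{-1}(V),\Phi^{-1}(V'))\tag{3}$$
is bijective. Here $V\supset V'$ run over the open neighborhoods of $F$ and $K$ respectively.

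Let $\tau\in H^{n-1}(X\setminus\{x,u\},X\setminus S)$ be the Thom class of the open segment $(x,u)$. Its value on a relative cycle transverse to the segment is the number of intersection points modulo 2. By restriction, with $V=X\setminus\{u\}$ and $V'=X\setminus S$, it defines an element of the left-hand side of (3). The image of this element is zero, because $\Phi^{-1}(V)=\Phi^{-1}(V')=Y$ by (2). Hence $\tau$ restricts to zero on $(V\setminus F,V'\setminus F)$ for some smaller pair $(V,V')$, which we now fix.

Take a $C^\infty$ function $g\ge0$ on $X$ whose zero set is $F$. For all small $\lambda>0$ one has $\lambda<g(u)$ and, by compactness,
$$\{g\le\lambda\}\cap\operatorname{cl}D\subset V,\qquad\{g\le\lambda\}\cap\operatorname{bd}D\subset V'.$$
By Sard's theorem we can choose such a $\lambda$ which is a regular value of $g$ and of its restrictions to $\operatorname{bd}D$ and to the line through $x$ and $u$. Then $\Sigma:=\{g=\lambda\}\cap\operatorname{cl}D$ is a compact hypersurface in $V\setminus F$ with boundary in $V'\setminus F$. It meets $S$ transversally, and in an odd number of points since $g(x)<\lambda<g(u)$. Thus $\langle\tau,[\Sigma]\rangle=1$, a contradiction. We conclude that $\Phi(Y)=T$.

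Finally, let $v\in C_\rho(F,x)$ and $0<\delta<\min(\rho,\varepsilon)$. We have $x+\delta v=\Phi(y,e,t)$ for some $(y,e,t)\in Y$. Lemma 2.1 gives $t=\delta$ and $y=x$, so $v=e\in C_\varepsilon(F,x)$. Thus $F$ is $\varepsilon$-weakly convex. It is $\varepsilon$-proximal because $X$ is finite dimensional. ∎

COROLLARY 4.2. *Let $X$ be as in Theorem 4.1 and let the closed set $E$ be an $n$-dimensional topological manifold with boundary, for instance the epigraph of a continuous function. Then $F=\operatorname{cl}(X\setminus E)$ is $\varepsilon$-proximally smooth if and only if $C_\varepsilon(F,x)$ is acyclic for every $x\in\operatorname{bd}E$.*

PROOF. By invariance of domain, the interior of the manifold is $\operatorname{int}E=X\setminus F$. Hence $E$ is solid, and each boundary point has a base of neighborhoods $V$ such that $V\setminus F$ is contractible. The domain of $\kappa_x$ is therefore the cohomology of a point. Since $\kappa_x(1)=1$, this map is bijective exactly when the contact set is acyclic. ∎

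## 5. Counterexamples and comparisons with other results

We first observe that Theorem 3.5 (a) fails in every space which is not strictly convex.

EXAMPLE 5.1. Let $v\ne w$ be unit vectors whose midpoint $e$ has norm one, and let $E=\varepsilon B_X$ and $F=\operatorname{cl}(X\setminus E)$. The contact sets $C_\varepsilon(F,y)=\{-y/\varepsilon\}$ form an acyclic contact field. For $x=-\varepsilon e$, the point $x+\frac\varepsilon2v=-\frac\varepsilon2w$ is at distance $\varepsilon/2$ from $F$. So $v$ is a unit normal at $x$ which is not in $C_\varepsilon(F,x)$.

The next example shows that in $\mathbf R^n$ none of the degrees $0,\dots,n-2$ can be omitted from the acyclicity assumption of Theorem 3.5. It also shows that in infinite dimensions compactness of the values is needed.

EXAMPLE 5.2. Let $X=H\oplus H^\perp$ be a Hilbert space, with both summands nonzero. Let $0<a<\varepsilon$ and
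$$E:=aS_H+\varepsilon B_X=\{(h,w):(\|h\|-a)^2+\|w\|^2\le\varepsilon^2\}.$$
Fix $w_0\in H^\perp$ with $\|w_0\|^2=\varepsilon^2-a^2$; it is a boundary point of $E$. Since $E\subset aB_H+\varepsilon B_X$, the center of an inscribed $\varepsilon$-ball lies in $aB_H$. This center is at distance at least $\varepsilon$ from $w_0$, so it lies in $aS_H$.

The contact set at a boundary point $(h,w)$ is therefore the single point $\varepsilon^{-1}(ah/\|h\|-h-w)$ if $h\ne0$, and the sphere $\varepsilon^{-1}(aS_H-w)$ if $h=0$. This multimapping is upper semicontinuous in the sense of section 2. On the other hand $\|w_0\|B_X\subset E$, so $-w_0/\|w_0\|$ is a unit normal at $w_0$, and it does not belong to the contact set. Thus $\operatorname{cl}(X\setminus E)$ is not $\varepsilon$-weakly convex.

If $\dim H=k+1$, the contact sets are points and $k$-spheres. If $H$ is infinite dimensional, they are all contractible.

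A subset of the Euclidean sphere is *spherically convex* if it generates a convex cone. If such a set is nonempty and closed and its cone is not a linear subspace, it is contractible. Theorem 3.5 thus extends the planar criterion of [11, Thm. 5.9] to every dimension for solid sets $F$ whose contact sets are of this kind. The unrestricted extension is false, as we now show. The same example proves that solidity cannot be dropped from Proposition 3.2.

THEOREM 5.3. *For every $n\ge3$ and $\varepsilon>0$ there is a closed subset $F$ of the Euclidean space $\mathbf R^n$, with empty interior, such that:*

(a) *every contact set $C_\varepsilon(F,x)$, $x\in F$, is a closed half of a great circle, depending continuously on $x$;*

(b) *$F$ is not $\varepsilon$-weakly convex, so its reach is less than $\varepsilon$;*

(c) *$\mathbf R^n\setminus F$ is a union of open balls of radius $\varepsilon$.*

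PROOF. By scaling and taking products with $\mathbf R^{n-3}$, it suffices to treat $n=3$ and one value of $\varepsilon$. For a small $a>0$ put $c:=\sqrt{1+a^2}$ and
$$\gamma(s):=(a\cos s,a\sin s,s),\quad\nu(s):=-(\cos s,\sin s,0),\quad b(s):=c^{-1}(\sin s,-\cos s,a).$$
Let $F:=\gamma(\mathbf R)$. The vectors $\nu(s),b(s)$ form an orthonormal basis of the normal plane at $\gamma(s)$. Screw motions act transitively on $F$ and preserve these frames, so we may work at $x:=\gamma(0)$.

A point having $x$ as a nearest point has the form $z=x+\alpha\nu(0)+\beta b(0)$. Expanding $\|z-\gamma(\pm s)\|^2\ge\|z-x\|^2$, we see that $x$ is nearest to such a point $z$ if and only if
$$2a\alpha(1-\cos s)+\frac{2a}{c}|\beta|(s-\sin s)\le s^2+2a^2(1-\cos s)\qquad\text{for all }s>0.\tag{4}$$
Define
$$\varepsilon:=\min_{s>0}\ \frac{c\,\big(s^2+2a^2(1-\cos s)\big)}{2a(s-\sin s)} .$$
The quotient tends to $+\infty$ at $0$ and at $+\infty$, so the minimum is attained at some $\sigma>0$.

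For $s>0$ one has $\pi\sin s\ge s(\pi-s)$, with equality only at $s=\pi$. Indeed, on $(0,\pi/2]$ this follows from $\sin s\ge s-s^3/6$, on $[\pi/2,\pi)$ by symmetry, and on $(\pi,+\infty)$ from $\sin s\ge\pi-s$. Hence $\varphi(s):=s^2/(s-\sin s)$ attains its minimum $\pi$ only at $s=\pi$; it also tends to $+\infty$ at both ends. Since
$$\pi\le\varphi(\sigma)\le\frac{2a\varepsilon}{c}\le\pi+\frac{4a^2}{\pi},$$
we get, as $a\to0$,
$$\sigma\to\pi,\qquad a\varepsilon\to\frac\pi2,\qquad k:=\frac{c(1-\cos\sigma)}{\sigma-\sin\sigma}\to\frac2\pi .$$

(a) Every pair with $\alpha\le0$ and $|\beta|\le\varepsilon$ satisfies (4). Suppose that (4) holds with $\alpha>0$. Letting $s\to0$ gives $\alpha\le c^2/a$, and taking $s=\sigma$ gives $|\beta|\le\varepsilon-k\alpha$. Therefore
$$\alpha^2+\beta^2-\varepsilon^2\le\alpha\big((1+k^2)\alpha-2k\varepsilon\big)\le\frac\alpha a\big((1+k^2)c^2-2ka\varepsilon\big).$$
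The last parenthesis tends to $4/\pi^2-1<0$. So, for small $a$,
$$C_\varepsilon(F,x)=\{\alpha\nu(0)+\beta b(0):\ \alpha^2+\beta^2=1,\ \alpha\le0\}.$$

(b) The pair $(1/a,0)$ satisfies (4). Thus $\nu(0)$ is a unit normal at $x$, and by (a) it is not in the contact set.

(c) Suppose that $z\notin F$ lies in no open $\varepsilon$-ball disjoint from $F$. We may assume that $x$ is nearest to $z$. Write $z=x+\alpha\nu(0)+\beta b(0)$ and $r:=\|z-x\|>0$. Then $r<\varepsilon$, and $\alpha>0$ by (a).

The open $\varepsilon$-balls centered at $\gamma(s)\pm\varepsilon b(s)$ miss $F$, so they do not contain $z$. With $\psi(s):=\langle z-\gamma(s),b(s)\rangle$, this reads
$$2\varepsilon|\psi(s)|\le\|z-\gamma(s)\|^2\qquad(s\in\mathbf R).\tag{5}$$
For $s=0$ we get $|\beta|\le r^2/(2\varepsilon)\le r/2$, whence $\alpha\ge\sqrt3\,r/2$. For $0<s\le\pi$, direct computation gives
$$\psi(-s)-\psi(s)=\frac2c\big(\alpha\sin s+a(s-\sin s)\big)\ge\frac{\sqrt3}{c}\,r\sin s$$
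and
$$\|z-\gamma(s)\|^2+\|z-\gamma(-s)\|^2=2r^2+2\|\gamma(s)-x\|^2-4a\alpha(1-\cos s)\le2r^2+2c^2s^2 .$$
Adding (5) at $s$ and at $-s$, we obtain
$$\sqrt3\,\varepsilon r\sin s\le c\,(r^2+c^2s^2).$$
If $r\le1$, take $s=r$ and use $\sin r\ge r/2$ to get $\sqrt3\,\varepsilon\le2c(1+c^2)$. If $r\ge1$, take $s=\pi/2$ and use $r<\varepsilon$ to get $(\sqrt3-c)\varepsilon\le c^3\pi^2/4$. Neither inequality involves $z$, and both fail for small $a$, since $c\to1$ and $\varepsilon\to+\infty$. ∎

For this helix the contact set is acyclic, while the complement has the local cohomology of a circle. The map $\kappa_x$ of Theorem 4.1 is thus not injective.

Let us finally compare our results with those on the interior sphere condition in $\mathbf R^n$, which only requires the contact sets to be nonempty. Under that condition Nour, Stern and Takche [15] proved that $E$ is a union of closed balls of radius $\varepsilon/2$. The optimal radius is $\varepsilon/\sqrt3$ in the plane [16], and $\varepsilon/2$ cannot be improved when $n\ge3$ [13]. For epi-Lipschitzian sets with compact boundary the condition yields proximal smoothness of $F$, with a radius which may be smaller than $\varepsilon$ [14]. Theorem 3.1 shows that for solid sets with acyclic contact sets there is no loss in the covering radius, whatever the norm on $\mathbf R^n$. By Theorem 3.5, there is no loss in the radius of proximal smoothness either when the norm is strictly convex.
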